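# On the vertex expansion of efficient faces in multi-objective integer network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eusébio and Figueira showed that the integer flows of an efficient face of a multi-objective network flow problem are connected by augmentations along cycles of zero weighted cost. This paper strengthens connectedness to vertex expansion. Consider a face of dimension $d\ge1$ in a network with $n$ arcs, and call two of its flows neighbours if they differ by an integer amount of flow around one cycle. We prove that every set $S$ containing at most half of these flows has at least $|S|/(Cn^2d^7)$ neighbours outside $S$, where $C$ is an absolute constant. Moreover, some symmetric random walk between neighbours has spectral gap at least $1/(Cn^2d^7)$. These bounds do not depend on the capacities, supplies, costs or number of objectives. If each augmentation carries one unit and the capacities are at most $U$, we obtain expansion $1/(64U\sqrt d)$ and gap $1/(4dU^2)$, both optimal up to constant factors. The results concern one face at a time, and we do not claim that the walks can be computed efficiently.

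*Keywords:* Multi-objective integer programming; Network flows; Supported efficient solutions; Connectedness; Vertex expansion

## 1. Introduction

Flow models with several objectives usually have many efficient solutions. The supported ones, which minimize a positive weighted sum of the objectives, are the starting point of two-phase methods. They are the integer points of the efficient faces of the flow polytope, and they are commonly explored by pushing flow around cycles.

The main theorem of Eusébio and Figueira [5, Theorem 2.1] justifies this exploration: the integer flows of a maximally efficient face can be reached from one another through cycles of zero weighted cost. Connectedness, however, leaves room for bottlenecks. A face may contain exponentially many flows, and a handful of them could conceivably separate the others into two large parts. The work closest to this question is of three kinds.

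1. *Enumeration and sampling.* The optimal integer flows for one objective can be listed in linear amortized time per flow [12]. All supported efficient flows can be listed in output-polynomial time when the number of objectives is fixed [13]. Approximate counting schemes are known for 0/1 flows [10] and, since 2026, for bounded contingency tables and weighted flows [19,4]. These algorithms are not required to move by single cycle augmentations.
2. *Graphs of 0/1 polytopes.* Edge expansion at least one is known for several classes, including perfect matching polytopes [18,6,11]. A sharp spectral gap was recently proved for swaps on binary matrices with fixed margins [7]. Vertex expansion is more demanding when degrees are large, and it can be very poor for 0/1 polytopes [14].
3. *Graphs of lattice points.* Their connectivity is studied in [9]. A fixed finite set of moves does not give expanders as the right-hand side grows [22]. For moves of arbitrary length, Stanley and Windisch [21] bound the diameter independently of the right-hand side, and obtain expansion in fixed dimension under conditions on the moves.

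In this paper we show that no efficient face has such a bottleneck. Its vertex expansion is at least $1/(Cn^2d^7)$, whatever the numerical data. The same bound holds for the spectral gap of the fastest mixing walk, in the sense of [3]. As far as we know, no such bound was available for general networks. For augmentations of one unit we determine both worst-case quantities up to constant factors. In particular, for unit capacities the worst vertex expansion has order $1/\sqrt d$, as for the hypercube.

Several ideas in the proof are borrowed. Fixing one coordinate at a time and coupling adjacent slices is the method of Feder and Mihail [6] and Kaibel [11]. Grouping pairs of solutions by their sum is familiar from matching theory. Leake and Mohammadi Yekta [16] prove log-concavity results for unimodular systems by a related argument, and we claim no priority for Proposition 3.2(i). The stopping argument follows Gundy [8]. Treating an inner body and its boundary layer separately is used for coordinate hit-and-run in [15].

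Section 2 fixes the notation. Section 3 proves the main theorem and derives its consequences. Section 4 gives an example showing which bounds are tight, and Section 5 concludes.

## 2. The multi-objective network flow problem

Let $A$ be the node–arc incidence matrix of a directed graph with $n$ arcs. Given integer supplies $b$, integer capacities $u_e\le U$ and cost vectors $c^1,\dots,c^p$, the problem is

$$
\text{“min”}\ (c^1x,\dots,c^px)\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u,\quad x\in\mathbb Z^n .
$$

For $\lambda\in\mathbb R^p$ with all components positive, let $Z(\lambda)$ be the set of feasible flows minimizing $\sum_k\lambda_kc^kx$. These flows are the *supported efficient solutions* for $\lambda$, and their convex hull is an *efficient face*. Every maximally efficient facet in the terminology of [5] has this form.

A *box set* is a set $\{x\in\mathbb Z^n: Ax=b',\ l'\le x\le u'\}$ with finite integer data $b',l',u'$. By complementary slackness, $Z(\lambda)$ is obtained by fixing some arcs at one of their bounds, so it is a box set. A *cycle* is the signed incidence vector $g\in\{0,\pm1\}^n$ of a simple cycle of the underlying undirected graph, in either orientation.

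Fix $Z=Z(\lambda)$ with $|Z|\ge2$. From now on $l_e$ and $u_e$ denote the least and greatest values of $x_e$ on $Z$, and $r_e=u_e-l_e$ is the *range* of arc $e$. Delete the arcs of range zero and adjust the supplies; this can only decrease $n$. The barycentre of $Z$ now lies strictly between all bounds, so the dimension $d$ of the face equals $\dim\ker A$.

Choose a spanning forest of maximum total range. Number the arcs outside it $1,\dots,d$ so that $r_1\le\dots\le r_d$, and put

$$
R=(r_1^2+\dots+r_d^2)^{1/2}\le U\sqrt d .
$$

Let $h^j$ be the fundamental cycle of arc $j$, oriented so that $h^j_j=1$. We use three standard facts [1,20].

**(F1)** Every $z\in\ker A$ equals $\sum_{j=1}^d z_jh^j$. Hence a point of a box set is determined by its first $d$ coordinates. By the choice of the forest, $r_e\ge r_j$ whenever $h^j_e\ne0$.

**(F2)** If $x,y$ belong to a box set, then $y-x=\sum_{i=1}^k\alpha_ig^i$ with $k\le d$ and positive integers $\alpha_i$. Each cycle $g^i$ agrees in sign with $y-x$ on its own support. Hence $x+\sum_i\alpha_i'g^i$ belongs to the box set for all integers $0\le\alpha'_i\le\alpha_i$. (Each greedy subtraction of a cycle lowers the dimension of the cycle space of the support, which gives $k\le d$.)

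**(F3)** If $Az$ is integral for a real vector $z$, there is an integer vector $z'$ with $Az'=Az$ and $\lfloor z\rfloor\le z'\le\lceil z\rceil$.

## 3. Cycle moves on an efficient face

**Definition 3.1.** A pair $x,y\in Z$ is a *move* if $y-x=\alpha g$ for a cycle $g$ and a positive integer $\alpha$. It is a *unit move* if $\alpha=1$. For $S\subseteq Z$, let $\partial S$ be the set of points of $Z\setminus S$ joined to $S$ by a move. Define $\partial_1S$ in the same way using unit moves.

Both ends of a move are optimal, so its cycle has zero weighted cost. Moves are thus the steps to the cycle-adjacent and cycle-intermediate solutions of [5].

For a real function $\varphi$ on a nonempty finite set $Y$, let $V_Y(\varphi)=\min_{a\in\mathbb R}\sum_{x\in Y}(\varphi(x)-a)^2$. The minimum is attained at the mean. A *walk* is a symmetric stochastic matrix $P$ on $Z$ whose diagonal entries are at least $1/2$ and whose nonzero off-diagonal entries lie on moves. Its *gap* is one minus its second largest eigenvalue, that is,

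$$
\min_{\varphi\text{ nonconstant}}\ \frac{\sum_{\{x,y\}}P(x,y)(\varphi(x)-\varphi(y))^2}{V_Z(\varphi)} .
$$

**Definition 3.2.** A *weighting* is a nonnegative function $w$ on ordered pairs of points of $Z$, supported on moves. Its *load* is $\max_x\sum_y(w(x,y)+w(y,x))$. We write

$$
\mathcal E_w(\varphi)=\sum_{x,y}w(x,y)(\varphi(x)-\varphi(y))^2 .
$$

An expression in $\varphi$ is *$K$-controlled* if one weighting $w$ of load at most $K$ bounds it above by $\mathcal E_w(\varphi)$ for all $\varphi:Z\to\mathbb R$.

When controlled expressions are added, their constants add.

**Proposition 3.1.** *If $V_Z(\varphi)$ is $K$-controlled, then $|\partial S|\ge|S|/(2K)$ whenever $|S|\le|Z|/2$, and some walk has gap at least $1/(2K)$. This walk uses only moves on which the weighting, in one direction or the other, is positive.*

**Proof.** Every move between $S$ and its complement has an end in $\partial S$. Hence $|S|/2\le V_Z(\mathbf 1_S)\le\mathcal E_w(\mathbf 1_S)\le K|\partial S|$. For the walk, put $P(x,y)=(w(x,y)+w(y,x))/(2K)$ for $x\ne y$, and complete the diagonal. □

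The next proposition compares parallel slices of a box set.

**Proposition 3.2.** *Let $W$ be a nonempty box set, $e$ an arc, and $W_t=\{x\in W:x_e=t\}$.*

*(i) The integers $t$ with $W_t\ne\emptyset$ form an interval, and $|W_t|^2\ge|W_{t-1}||W_{t+1}|$.*

*(ii) If $W_t$ and $W_{t+1}$ are nonempty, their uniform distributions have a coupling $(x,y)$ in which $y-x$ is always a cycle.*

**Proof.** By (F2), if $x\in W_t$ and a higher slice is nonempty, then $x+g\in W_{t+1}$ for some cycle $g$. This proves the interval property.

For $s\in W+W$, put $W^s=\{x\in W:s-x\in W\}$. It is a box set, and $x\mapsto s-x$ is an involution on it. At most one $s$ satisfies $W^s=W$, since such an $s$ is twice the barycentre of $W$. We prove both remaining claims by induction on $|W|$.

(i) We may assume that all three slices are nonempty. Grouping the pairs in $W_t\times W_t$ and in $W_{t+1}\times W_{t-1}$ by their sum gives

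$$
|W_t|^2-|W_{t-1}||W_{t+1}|=\sum_{s:\,s_e=2t}\bigl(|W^s_t|-|W^s_{t+1}|\bigr).
$$

The involution gives $|W^s_{t-1}|=|W^s_{t+1}|$. By induction, every term with $W^s\ne W$ is therefore nonnegative. If all terms are of this kind, we are done. Otherwise put $a=|W_t|$ and $a'=|W_{t-1}|=|W_{t+1}|$. Then $a^2-a'^2\ge a-a'$, that is, $(a-a')(a+a'-1)\ge0$. As $a+a'\ge2$, we get $a\ge a'$.

(ii) Let $S\subseteq W_t$ and $T\subseteq W_{t+1}$ be such that no point of $S$ differs from a point of $T$ by a cycle. By the weighted form of Hall's theorem, it suffices to prove $|S|/|W_t|+|T|/|W_{t+1}|\le1$. Equivalently, we must show

$$
\Delta:=\sum_{(x,y)\in W_t\times W_{t+1}}\bigl(\mathbf 1_S(x)+\mathbf 1_T(y)-1\bigr)\le0 .
$$

For $s\in W_t+W_{t+1}$, put $M_s=|W^s_t|=|W^s_{t+1}|\ge1$. The pairs with sum $s$ contribute

$$
\delta_s=|S\cap W^s|+|T\cap W^s|-M_s .
$$

The quantity $\Delta$ formed for $W^s$, $S\cap W^s$ and $T\cap W^s$ equals $M_s\delta_s$. By induction, $\delta_s\le0$ whenever $W^s\ne W$.

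It remains to consider the case where $W^s=W$ for one such $s$. Then $M_s\delta_s=\Delta\le\delta_s$. If $M_s\ge2$, this forces $\delta_s\le0$. If $M_s=1$, both slices are singletons, and their points differ by a cycle. Then $S$ or $T$ is empty, and again $\delta_s\le0$. □

By part (i), the slice sizes are unimodal. Thus, if $W_{t^*}$ is a largest slice,

$$
|W_t|\le|W_{t'}|\quad\text{for every }t'\text{ between }t\text{ and }t^*. \tag{1}
$$

**Proposition 3.3.** *Let $Y\subseteq Z$ be a nonempty box set. There are weightings $q_1,\dots,q_d$ on $Y\times Y$, with all row and column sums at most one, such that*

$$
V_Y(\varphi)\le\sum_{i=1}^d r_i^2\,\mathcal E_{q_i}(\varphi)\quad\text{for all }\varphi .
$$

*Moreover, $q_i(x,y)>0$ only if $g=y-x$ is a cycle with $g_1=\dots=g_{i-1}=0$ and $g_i=1$.*

**Proof.** Fix $i$, and partition $Y$ into box sets $W$ according to $(x_1,\dots,x_{i-1})$. Slice each $W$ by $x_i$. Let $F_t$ be the mean of $\varphi$ on $W_t$, and $F_W$ its mean on $W$. By (F1) and the law of total variance,

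$$
V_Y(\varphi)=\sum_{i}\sum_W\sum_t|W_t|(F_t-F_W)^2 .
$$

Replacing $F_W$ by $F_{t^*}$ can only increase the inner sum. Write $F_t-F_{t^*}$ as a sum of at most $r_i$ consecutive differences. Each difference is used by at most $r_i$ values of $t$. The Cauchy–Schwarz inequality and (1) give

$$
\sum_t|W_t|(F_t-F_{t^*})^2\le r_i^2\sum_t\min\{|W_t|,|W_{t+1}|\}\,(F_{t+1}-F_t)^2 ,
$$

where the last sum runs over consecutive nonempty slices.

On $W_t\times W_{t+1}$, let $q_i$ be the coupling of Proposition 3.2(ii) multiplied by $\min\{|W_t|,|W_{t+1}|\}$. Its row and column sums are at most one. Jensen's inequality, applied to $(F_{t+1}-F_t)^2$, completes the proof. □

To remove the ranges from this estimate we need long moves, and long moves need room. Define

$$
m_e=\Bigl\lfloor\frac{r_e}{160nd}\Bigr\rfloor,\qquad Z^\circ=\{x\in Z:\ l+m\le x\le u-m\}.
$$

The next proposition allows us to restrict attention to $Z^\circ$.

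**Proposition 3.4.** *The expression $\sum_{x\in Z}\varphi(x)^2-2\sum_{x\in Z^\circ}\varphi(x)^2$ is $9n$-controlled. In particular, $Z^\circ\neq\emptyset$.*

**Proof.** Fix an arc $e$ with $m_e\ge1$. Put $L=\{x\in Z:x_e<l_e+m_e\}$ and $a=\lfloor r_e/(10d)\rfloor$, so that $a\ge16nm_e$. We construct a weighting $\kappa$ that sends each point of $L$ elsewhere and gives little weight to any one destination.

Fix $\alpha\in\{1,\dots,a\}$ and $x^0\in L$. Consider the box set

$$
W=\{z\in\mathbb Z^n:x^0+\alpha z\in Z\},
$$

sliced by $z_e$. We claim that $|W_1|\ge|W_0|/2$.

Take $y\in Z$ with $y_e=u_e$. Then $y_e-x^0_e\ge r_e/2\ge5d\alpha$. Decompose $y-x^0$ as in (F2). The point $\sum_i\lfloor\alpha_i/\alpha\rfloor g^i$ belongs to $W$, and its coordinate $e$ is at least $5d-d$. By the interval property there is a point $\bar z\in W_{4d}$.

For $z\in W_0$, round $(z+\bar z)/2$ by (F3). The result is a point $z'\in W_{2d}$ with $\|2z'-z-\bar z\|_\infty\le1$. By (F1), each $z'$ arises from at most $3^d$ points $z$. Together with Proposition 3.2(i), this gives

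$$
3^{-d}\le\frac{|W_{2d}|}{|W_0|}\le\Bigl(\frac{|W_1|}{|W_0|}\Bigr)^{2d},
$$

which proves the claim.

Multiply the coupling of $W_0$ and $W_1$ by $|W_0|$. This gives weights on moves from $x^0+\alpha W_0$ to $x^0+\alpha W_1$, with row sums one and column sums at most two. For fixed $\alpha$, the distinct sets $x^0+\alpha W_0$ partition $L$, and their destination sets are disjoint. Combine these weights, and let $\kappa$ be their average over $\alpha\in\{1,\dots,a\}$.

A point $y$ receives weight for a given $\alpha$ only if $l_e\le y_e-\alpha<l_e+m_e$. This holds for at most $m_e$ values of $\alpha$. Thus $\kappa$ has row sums one on $L$, zero rows elsewhere, and column sums at most $2m_e/a\le1/(8n)$. From $\varphi(x)^2\le2\varphi(y)^2+2(\varphi(x)-\varphi(y))^2$ we obtain

$$
\sum_{x\in L}\varphi(x)^2\le\frac1{4n}\sum_{y\in Z}\varphi(y)^2+2\mathcal E_\kappa(\varphi).
$$

The same argument applies to $\{x\in Z:x_e>u_e-m_e\}$. At most $2n$ such sets cover $Z\setminus Z^\circ$. Adding their inequalities and rearranging,

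$$
\sum_{x\in Z}\varphi(x)^2\le2\sum_{x\in Z^\circ}\varphi(x)^2+4\sum_\kappa\mathcal E_\kappa(\varphi).
$$

The load of $4\sum_\kappa\kappa$ is at most $8n(1+1/(8n))\le9n$. Taking $\varphi=1$ shows that $Z^\circ\ne\emptyset$. □

We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $Z$ be the set of integer flows of an efficient face of dimension $d\ge1$ in a network with $n$ arcs. Let $S\subseteq Z$ satisfy $|S|\le|Z|/2$.*

*(a) We have $|\partial S|\ge|S|/(Cn^2d^7)$. Moreover, some walk on $Z$ has gap at least $1/(Cn^2d^7)$.*

*(b) We have $|\partial_1S|\ge|S|/(64R)$. Moreover, some walk on $Z$ using only unit moves has gap at least $1/(4R^2)$.*

**Proof of (a).** We apply Proposition 3.3 to a local average of $\varphi$. Put

$$
J=\{j\le d:r_j\ge160nd^3\},\qquad k_j=\lfloor m_j/d\rfloor\quad(j\in J).
$$

For $j\in J$ we have

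$$
k_j\ge d,\qquad r_j\le320nd^2k_j. \tag{2}
$$

For $t\in\mathbb Z^J$, write $v(t)=\sum_{j\in J}t_jh^j$. If $h^j_e\ne0$, then $m_j\le m_e$ by (F1). Hence $|v(t)_e|\le m_e$ whenever all $|t_j|\le k_j$, and so

$$
x+v(t)\in Z\quad\text{for }x\in Z^\circ\text{ and }|t_j|\le k_j\ (j\in J). \tag{3}
$$

Let $Q=\prod_{j\in J}\{0,\dots,k_j-1\}$ and define

$$
\psi(z)=\frac1{|Q|}\sum_{t\in Q}\varphi(z+v(t)).
$$

By (3), $\psi$ is defined at every point $x+v(o)$ with $x\in Z^\circ$ and $o\in\{-1,0,1\}^J$. If $J$ is empty, then $\psi=\varphi$. Let $q_1,\dots,q_d$ be given by Proposition 3.3 for $Y=Z^\circ$.

*Step 1: the averaging error.* For $t\in Q$, go from $x\in Z^\circ$ to $x+v(t)$ by adding the nonzero vectors $t_jh^j$ in order. This takes at most $d$ moves, all inside $Z$ by (3). For fixed $t$ and $j$, the moves obtained as $x$ varies are distinct translates of one another. Giving each of them weight one therefore produces load at most two. By the Jensen and Cauchy–Schwarz inequalities,

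$$
\sum_{x\in Z^\circ}(\varphi(x)-\psi(x))^2\quad\text{is }2d^2\text{-controlled}.
$$

*Step 2: indices $i\notin J$.* Jensen's inequality gives

$$
\mathcal E_{q_i}(\psi)\le\frac1{|Q|}\sum_{t\in Q}\sum_{x,y}q_i(x,y)\bigl(\varphi(x+v(t))-\varphi(y+v(t))\bigr)^2 .
$$

The right-hand side uses an average of translates of $q_i$, so it is 2-controlled. Since $r_i<160nd^3$, the sum $\sum_{i\notin J}r_i^2\mathcal E_{q_i}(\psi)$ is $O(n^2d^7)$-controlled.

*Step 3: indices $i\in J$.* For $j\in J$, put

$$
D_j(z)=\bigl(\varphi(z+k_jh^j)-\varphi(z)\bigr)^2,\qquad E_j=\sum_{z:\ z,\,z+k_jh^j\in Z}D_j(z).
$$

Each $E_j$ is 2-controlled. Define

$$
Q_j=\{t\in\mathbb Z^J:\ t_j\in\{-1,0\},\ -1\le t_{j'}\le k_{j'}\text{ for }j'\ne j\},
$$

$$
G_j(x)=\frac1{k_j|Q|}\sum_{t\in Q_j}D_j(x+v(t))\qquad(x\in Z^\circ).
$$

All points involved lie in $Z$ by (3). By (2), $|Q_j|\le2(1+2/d)^d|Q|/k_j\le15|Q|/k_j$. Therefore

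$$
\sum_{x\in Z^\circ}G_j(x)\le15E_j/k_j^2. \tag{4}
$$

Now let $z=x+v(o)$, with $x\in Z^\circ$, $o\in\{-1,0,1\}^J$ and $o_j\in\{-1,0\}$. Telescoping in the variable $t_j$ gives

$$
\psi(z+h^j)-\psi(z)=\frac1{|Q|}\sum_{t\in Q:\,t_j=0}\bigl(\varphi(z+v(t)+k_jh^j)-\varphi(z+v(t))\bigr).
$$

This sum has $|Q|/k_j$ terms, and $o+t\in Q_j$ for each of them. By Cauchy–Schwarz,

$$
(\psi(z+h^j)-\psi(z))^2\le G_j(x). \tag{5}
$$

Suppose that $q_i(x,y)>0$, and put $g=y-x$. By Proposition 3.3 and (F1), $g=\sum_{j=i}^dg_jh^j$ with $g_j\in\{0,\pm1\}$. Every index $j$ in this sum belongs to $J$, because the ranges are sorted. Add the terms one at a time and apply (5) to each nonzero step. This yields

$$
(\psi(y)-\psi(x))^2\le d\sum_{j=i}^dG_j(x).
$$

The row sums of $q_i$ are at most one, and $r_i\le r_j$ for $i\le j\le d$. Thus (4) and (2) give

$$
r_i^2\mathcal E_{q_i}(\psi)\le15d\sum_{j=i}^d\frac{r_j^2}{k_j^2}E_j\le15d\,(320nd^2)^2\sum_{j\in J}E_j .
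$$

There are at most $d$ indices $i$, and $\sum_jE_j$ is $2d$-controlled. So $\sum_{i\in J}r_i^2\mathcal E_{q_i}(\psi)$ is $O(n^2d^7)$-controlled.

*Step 4: conclusion.* Let $\bar\psi$ be the mean of $\psi$ on $Z^\circ$, and let $w$ be the weighting of Proposition 3.4. Applying that proposition to $\varphi-\bar\psi$,

$$
\begin{aligned}
V_Z(\varphi)&\le2\sum_{x\in Z^\circ}(\varphi(x)-\bar\psi)^2+\mathcal E_w(\varphi)\\
&\le4\sum_{x\in Z^\circ}(\varphi(x)-\psi(x))^2+4V_{Z^\circ}(\psi)+\mathcal E_w(\varphi).
\end{aligned}
$$

By Proposition 3.3 and Steps 1–3, the right-hand side is $O(n^2d^7)$-controlled. Proposition 3.1 gives (a).

**Proof of (b).** Proposition 3.3 with $Y=Z$ shows that $V_Z(\varphi)$ is $2R^2$-controlled by unit moves. This gives the gap. The expansion bound needs a finer argument.

Let $X$ be uniform on $Z$, let $B=\partial_1S$, and let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Consider the martingales

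$$
M_i=\Pr(X\in S\mid\mathcal F_i),\qquad\beta_i=\Pr(X\in B\mid\mathcal F_i)\qquad(0\le i\le d).
$$

Put $\beta=\beta_0=|B|/|Z|$ and $\theta=1/(16R)$. Let $\tau$ be the first $i$ with $\beta_i>\theta$, or $\infty$ if there is none. Then

$$
\sum_{i=0}^d\mathbb E[\beta_i;\tau=i]=\Pr(X\in B,\ \tau\le d)\le\beta,\qquad\Pr(\tau\le d)\le\beta/\theta. \tag{6}
$$

Fix $i\ge1$ and an atom $W$ of $\mathcal F_{i-1}$, and slice $W$ by $x_i$. There are at most $2r_i$ nonempty slices. Let $\rho_t=|W_t|/|W|$, and let $F_t$ and $B_t$ be the proportions of $W_t$ lying in $S$ and in $B$. If exactly one end of a unit move lies in $S$, the other lies in $B$. Proposition 3.2(ii) therefore gives $|F_{t+1}-F_t|\le B_t+B_{t+1}$.

Write $B_t=B'_t+B''_t$, where $B'_t=B_t$ if $B_t\le\theta$ and $B'_t=0$ otherwise. We can then split $F_t-F_{t^*}=\xi(t)+\eta(t)$ so that

$$
|\xi(t)|\le2\sum_{t'}B'_{t'},\qquad|\eta(t)|\le2\sum_{t'}B''_{t'},
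$$

where $t'$ runs from $t$ to $t^*$ inclusive. By (1) and Cauchy–Schwarz,

$$
\sum_t\rho_t\xi(t)^2\le16r_i^2\sum_t\rho_t(B'_t)^2\le16r_i^2\theta\beta_{i-1},\qquad
\sum_t\rho_t|\eta(t)|\le4r_i\sum_t\rho_tB''_t. \tag{7}
$$

Make this choice on every atom. Let $\xi_i$ and $\eta_i$ be $\xi(X_i)$ and $\eta(X_i)$ minus their conditional means given $\mathcal F_{i-1}$. Then $M_i-M_{i-1}=\xi_i+\eta_i$. Define

$$
\Xi=\sum_{i=1}^d\mathbf 1_{\{\tau\ge i\}}\xi_i,\qquad H=\sum_{i=1}^d\mathbf 1_{\{\tau\ge i\}}\eta_i .
$$

The event $\{\tau\ge i\}$ belongs to $\mathcal F_{i-1}$, so the terms of $\Xi$ are orthogonal. From (6) and (7),

$$
\mathbb E\,\Xi^2\le16R^2\theta\beta,\qquad\mathbb E|H|\le8R\sum_{i=1}^d\mathbb E[\beta_i;\tau=i]\le8R\beta .
$$

If $X\in S$ and $\tau=\infty$, then $\Xi+H=M_d-M_0\ge1/2$, so $\Xi\ge1/4$ or $H\ge1/4$. Markov's inequality now gives

$$
\frac{|S|}{|Z|}\le\frac\beta\theta+256R^2\theta\beta+32R\beta=64R\beta .\qquad\square
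$$

### 3.1. Robust connectedness and mixing

Put $\varepsilon=\max\{1/(Cn^2d^7),\,1/(64R)\}$, taking $C\ge1$.

**Proposition 3.5.** *(i) Let $D\subseteq Z$ satisfy $|D|<\varepsilon|Z|/4$. Then all but at most $|D|/\varepsilon$ flows of $Z\setminus D$ are joined to one another by sequences of moves that avoid $D$.*

*(ii) For $0<\delta<1$, the walk of Theorem 3.1(a), started at any flow, is within total variation distance $\delta$ of the uniform distribution on $Z$ after*

$$
O\bigl(n^2d^7\,(d\log(U+1)+\log(1/\delta))\bigr)
$$

*steps.*

**Proof.** (i) Consider the components of $Z\setminus D$ under moves. A union $S$ of components has $\partial S\subseteq D$. If $|S|\le|Z|/2$, Theorem 3.1 gives $|S|\le|D|/\varepsilon<|Z|/4$.

If every component had at most $|Z|/2$ points, some union of components would have between $|Z|/4$ and $|Z|/2$ points, a contradiction. So one component has more than $|Z|/2$ points. Apply the bound to the union of the others.

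(ii) A symmetric walk with diagonal at least $1/2$ and gap $\gamma$ is within distance $\delta$ of uniform after $\lceil\gamma^{-1}\ln(|Z|/\delta)\rceil$ steps [17, Chapter 12]. By (F1), $|Z|\le(U+1)^d$. □

The case $D=\emptyset$ of part (i) recovers Theorem 2.1 of [5]: every flow of the face lies on a sequence of zero-cost cycle augmentations between any two prescribed flows of that face.

## 4. An illustrative example

Choose positive integers $r_1,\dots,r_d$ and set $r_{d+i}=r_i$. Take nodes $0,\dots,2d$. Join node $i-1$ to node $i$ by an upper and a lower arc, each of capacity $r_i$. Choose the supplies so that exactly $r_i$ units cross this pair. A flow is described by the amounts $x_i\in\{0,\dots,r_i\}$ on the upper arcs, and a move changes one $x_i$.

There are two objectives. For $i\le d$, the upper and lower arcs have costs $(1,0)$ and $(0,2)$. For $i>d$, they have costs $(2,0)$ and $(0,1)$. The two maximal efficient faces have the integer points

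$$
Z'=Z(\tfrac23,\tfrac13)=\{x:x_i=0\text{ for }i>d\},\qquad
Z''=Z(\tfrac13,\tfrac23)=\{x:x_i=r_i\text{ for }i\le d\}.
$$

**The gap in (b) is optimal.** Consider any walk on $Z'$ using unit moves, with gap $\gamma$. Apply the definition of the gap to each function $x_i$, $i\le d$, and add the inequalities. Under the uniform distribution, $x_i$ has variance $r_i(r_i+2)/12$. Since a step changes at most one coordinate by one, we get $\gamma R^2/12\le1/2$. Thus $\gamma\le6/R^2$.

**The expansion in (b) is optimal.** On $Z'$, the sum $x_1+\dots+x_d$ has a log-concave distribution with variance $\sigma^2\ge R^2/12$. Every atom of a log-concave distribution on the integers is at most $2/\sqrt{1+4\sigma^2}$ [2]. Hence each level of this sum contains at most $4|Z'|/R$ flows.

Suppose $R\ge16$. Let $S$ be the largest union of lowest levels with $|S|\le|Z'|/2$. Then $|S|\ge|Z'|/4$, and $\partial_1S$ is a single level. So $|\partial_1S|\le16|S|/R$.

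Taking all $r_i=U$ shows that long moves are necessary for a bound free of the capacities. Taking all $r_i=1$ shows that the two bounds in (a) cannot exceed order $1/\sqrt d$ and $1/d$, respectively.

**The restriction to one face is necessary.** The sets $Z'$ and $Z''$ share exactly one flow, and no move joins $Z'\setminus Z''$ to $Z''\setminus Z'$. Deleting that flow splits the set of all supported efficient solutions into two parts, each with at least $2^d-1$ elements.

## 5. Conclusions

The integer flows of every efficient face of positive dimension have vertex expansion at least $1/(Cn^2d^7)$ under zero-cost cycle augmentations, independently of all numerical data. For unit augmentations, the worst vertex expansion has order $1/R$, and the worst gap of the best walk has order $1/R^2$. The proofs use only (F1)–(F3). They therefore apply to any totally unimodular matrix, with circuits in place of cycles and a column basis in place of the forest.

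We have not improved the running time of the enumeration algorithms in [12,13], and our transition probabilities are not given by an efficient procedure. The exponents in Theorem 3.1(a) are probably not optimal. It remains open whether arbitrary capacities always permit expansion of order $1/\sqrt d$ and a gap of order $1/d$.
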